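# When Does the Reachable Output Set of a Stable Linear System Determine Its Disturbance Set?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stable linear system maps each compact convex set of input disturbances to a set of reachable outputs. Designing or identifying a disturbance set amounts to inverting this map, and we study when the inverse is unique. With more outputs than disturbances, it is unique for every stable triple $(A,B,C)$ and almost every feedthrough matrix, whatever the number of states. With fewer outputs than disturbances, uniqueness fails for almost every system. With equally many, and at least twice as many states, almost every system determines every polytope among all compact convex sets. No effective criterion covers all systems: uniqueness is $\Pi^0_2$-complete, even for rational nilpotent systems of fixed dimensions. Finally, for a target polytope with known vertices, one linear program gives the best finite-horizon match over all compact convex disturbance sets containing the origin. Its value converges geometrically to the infinite-horizon optimum.

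**Index Terms:** Disturbance sets, Invariant sets, Identifiability, Undecidability.

## I. Introduction

Robust control of constrained linear systems usually starts from a disturbance set and propagates it through the dynamics. The result is the minimal robust positive invariant (mRPI) set, together with its set of outputs. This forward problem is well understood [1]–[3].

In supervisory control, actuator sizing and disturbance identification, the output set is given and the disturbance set is sought. Mulagaleti, Bemporad and Zanon [4] formulated this *reverse computation* problem and solved it locally over polytopes with fixed normals. They later replaced these polytopes by convex hulls of boxes, which leads to a smooth nonlinear program [5]. Other methods scale a given set [6] or the generators of a zonotope [7].

Two questions raised in [4] concern the problem itself. The first is when the output set determines the disturbance set. Remark 1 of [4] treats cases in which the state can be read from a single output value, and asks for a general theory. The question matters because a set identified from the range of the outputs can be trusted to be the true one only under uniqueness. The second is how to reach a global optimum without fixing the normals.

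In this paper, we consider stable systems with $n$ states, $m$ disturbances and $p$ outputs, and compact convex disturbance sets. We prove the following.

1. If $p>m$, uniqueness holds for every $(A,B,C)$ and almost every $D$ (Theorem 1). Thus $m+1$ outputs generically suffice, whereas the counting argument in [4] suggests $n+m$.
2. If $p=m$ and $n\ge 2m$, almost every system determines every polytope (Theorem 2).
3. If $p<m$, uniqueness fails for almost every system (Theorem 3).
4. For rational systems, uniqueness is $\Pi^0_2$-complete (Theorem 4). Hence no computable rank or spectral test characterizes it.
5. Given the vertices of a target polytope, the finite-horizon design problem over all sets containing the origin is one linear program (LP) (Theorem 5).

For $p=m$, we do not settle whether a generic system determines every nonpolytopic set, and we do not treat $n<2m$.

A probabilistic analogue of the first question, the recovery of a distribution from a linear form in independent copies, is studied in [8]. Undecidability is known for reachability of linear systems with certain nonconvex control sets [9]. Closer to our construction are the self-similar convex sets that encode Post's correspondence problem in [10, Sec. 6], and the sums of absolute values used in [11]. These works concern different decision problems.

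Section II collects the notation, and Section III defines the problem. Generic uniqueness is treated in Section IV, undecidability in Section V, and optimization in Section VI. Section VII gives two examples.

## II. Notation and Set Operations

We write $|\cdot|$ for the Euclidean norm, $\|G\|$ for the induced matrix norm, and $G^{-1}(U)$ for a preimage. The family of nonempty compact convex subsets of $\mathbb R^m$ is $\mathcal K^m$, with Hausdorff distance $d_{\rm H}$. We set $\|K\|:=\max_{x\in K}|x|$, and write $K\sim L$ if $K$ and $L$ are translates. "Almost every" (a.e.) refers to Lebesgue measure on the space in question. On the space $\{0\}$, it means "at $0$".

The support function of $K$ is $h_K(v):=\max_{x\in K}v^\top x$, and the face $F(K,v)$ is the set of maximizers. In particular, $F(K,0)=K$. The face is a point exactly when $h_K$ is differentiable at $v$, hence for a.e. $v$. If $\sum_t\|G_t\|<\infty$, the Minkowski sum $S=\bigoplus_tG_tK$ is compact and convex, and

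$$h_S(y)=\sum_th_K(G_t^\top y),\qquad F(S,y)=\bigoplus_tG_tF(K,G_t^\top y).\tag{1}$$

Additivity of support functions allows common summands to be cancelled. See [12] for background.

Let $\mathcal D^m:=\{h_K-h_L:K,L\in\mathcal K^m\}$. Its elements are Lipschitz and positively homogeneous. The norm $\|h\|_{\rm dc}:=\min\{\|K\|+\|L\|:h=h_K-h_L\}$ satisfies

$$\|h\circ G^\top\|_{\rm dc}\le\|G\|\,\|h\|_{\rm dc},\qquad \|\max(f,g)\|_{\rm dc}\le2\|f\|_{\rm dc}+2\|g\|_{\rm dc}.\tag{2}$$

The second bound follows from
$$\max(h_K-h_L,\,h_{K'}-h_{L'})=\max(h_{K\oplus L'},h_{K'\oplus L})-h_{L\oplus L'}.$$
By Blaschke's selection theorem, closed balls of $\|\cdot\|_{\rm dc}$ are compact for uniform convergence on the unit sphere.

## III. Problem Definition

We study the system

$$x(t+1)=Ax(t)+Bw(t),\qquad y(t)=Cx(t)+Dw(t),$$

with $x\in\mathbb R^n$, $w\in\mathbb R^m$ and $y\in\mathbb R^p$. The following holds throughout, including in statements about a.e. system.

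**Assumption 1.** The spectral radius of $A$ is less than one. □

Put $G_0:=D$ and $G_t:=CA^{t-1}B$ for $t\ge1$. Let $G_\Sigma:=\sum_{t\ge0}G_t$ and $\tau_N:=\sum_{t>N}\|G_t\|$. The tail $\tau_N$ decays geometrically. For $W\in\mathcal K^m$, the mRPI set is $X=\bigoplus_{t\ge0}A^tBW$, and the output set is

$$\mathcal R(W):=CX\oplus DW=\bigoplus_{t\ge0}G_tW .$$

We say that $W$ is *determined* if no other $W'\in\mathcal K^m$ has $\mathcal R(W')=\mathcal R(W)$. By (1), $\mathcal R$ is injective if and only if the only solution $h\in\mathcal D^m$ of

$$\sum_{t\ge0}h(G_t^\top y)=0\qquad\forall y\in\mathbb R^p\tag{3}$$

is $h=0$. Requiring $0\in W$, as in [4], does not affect injectivity, since a large ball can be added to both sets.

If $\mathcal R(W)=\mathcal R(W')$ and $W'=W+a$, then $G_\Sigma a=0$. Hence, when $G_\Sigma$ is injective, it suffices to prove $W\sim W'$.

When $A$ has distinct eigenvalues $\lambda_i$, we use the modal expansion

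$$G_t=\sum_{i=1}^n\lambda_i^{t-1}c_ib_i^\top\quad(t\ge1),\qquad c_i\in\mathbb C^p,\ b_i\in\mathbb C^m .$$

The next two assumptions are used only where stated.

**Assumption 2.** The eigenvalues are nonzero, and $\prod_i\lambda_i^{a_i}\ne1$ for all $a\in\mathbb Z^n\setminus\{0\}$. Any $\min(n,p)$ of the $c_i$ are linearly independent, and so are any $\min(n,m)$ of the $b_i$. □

**Assumption 3.** For all $t\ge1$, $\operatorname{rank}G_t=m$ and $\operatorname{rank}[B\ \ A^tB]=2m$. □

**Proposition 1.** Assumption 2 holds for a.e. $(A,B,C)$. So does Assumption 3 if $p\ge m$ and $n\ge2m$. □

*Proof.* Almost every $A$ has distinct eigenvalues. Near such a matrix, the map $(A,B,C)\mapsto(\lambda_i,b_i,c_i)_i$ is a submersion into the tuples with the appropriate conjugation symmetry. Hence a nonzero polynomial in these quantities is nonzero almost everywhere.

Each assumption follows from the nonvanishing of countably many polynomials. For Assumption 2 they are clearly nonzero. For the rank of $G_t$, let $b_i$ and $c_i$ be the $i$-th coordinate vectors for $i\le m$, and zero otherwise. For $[B\ \ A^tB]$, take distinct positive $\lambda_i$, and let $b_i=b_{m+i}$ be the $i$-th coordinate vector for $i\le m$. ∎

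## IV. Characterization of Generic Uniqueness

### A. More outputs than disturbances

Suppose $\mathcal R(W)=\mathcal R(W')$. Call a subspace $M\subseteq\mathbb R^m$ *resolved* if
$$F(W,v)\sim F(W',v)\quad\text{for a.e. }v\in M^\perp .$$
The subspace $\{0\}$ is always resolved, and $\mathbb R^m$ is resolved exactly when $W\sim W'$. The following result transfers this property between subspaces.

**Lemma 1.** Let $G_t$ be injective. Suppose that for each $s\ne t$, either $G_tM\cap\operatorname{Im}G_s=\{0\}$, or $G_s^{-1}(G_tM)$ is resolved. Then $M$ is resolved. □

*Proof.* Put $Z:=(G_tM)^\perp$ and $M_s:=G_s^{-1}(G_tM)$. Taking orthogonal complements shows that $G_s^\top Z=M_s^\perp$. A subset of $M_s^\perp$ is therefore null if and only if its preimage in $Z$ is null. We claim that, for $s\ne t$,

$$G_sF(W,G_s^\top z)\sim G_sF(W',G_s^\top z)\quad\text{for a.e. }z\in Z.\tag{4}$$

This is immediate if $M_s$ is resolved. In the other case, $M_s=\ker G_s$. The projections of $W$ and $W'$ on $M_s^\perp$ have singleton faces in a.e. direction of $M_s^\perp$, so both sides of (4) are points.

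Outside one null set, (4) holds for all $s\ne t$ at once. The translation vectors are bounded by $\|G_s\|(\|W\|+\|W'\|)$ and are thus summable. Apply (1) to $F(\mathcal R(W),z)=F(\mathcal R(W'),z)$ and cancel the terms with $s\ne t$. This gives (4) for $s=t$. Since $G_t$ is injective and $M_t=M$, the subspace $M$ is resolved. ∎

Two subspaces of $\mathbb R^p$ are in *general position* if their intersection is $\{0\}$ or their sum is $\mathbb R^p$. We will apply Lemma 1 repeatedly with the same matrix $D$, so we need general position to persist along the iteration.

**Lemma 2.** Let $p\ge m$ and $H_1,\dots,H_r\in\mathbb R^{p\times m}$. Define $M_0:=\mathbb R^m$ and $M_j:=H_j^{-1}(DM_{j-1})$. For all $D$ outside a proper algebraic set, $D$ is injective, and $DM_{j-1}$ and $\operatorname{Im}H_j$ are in general position for $j=1,\dots,r$. □

*Proof.* The set of such $D$ is Zariski open. Indeed, injectivity and the first $j$ conditions fix $\dim M_j$. Cramer's rule then gives, Zariski locally, a basis of $M_j$ that is rational in $D$. The next condition says that a matrix built from this basis has full rank. It remains to find one such $D$.

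Choose a basis $e_1,\dots,e_p$ of $\mathbb R^p$ such that every $E_d:=\operatorname{span}(e_1,\dots,e_d)$ is in general position with every $\operatorname{Im}H_j$. Define
$$\bar M_0:=\mathbb R^m,\qquad d_j:=\dim\bar M_j,\qquad \bar M_{j+1}:=H_{j+1}^{-1}(E_{d_j}).$$
Choose a basis $\ell_1,\dots,\ell_m$ of linear forms on $\mathbb R^m$ such that $\ell_1,\dots,\ell_{d_j}$ are independent on $\bar M_j$ for every $j$. Generic bases meet both requirements. Set
$$D_\varepsilon w:=\sum_{i=1}^m\varepsilon^i\ell_i(w)e_i ,$$
which is injective for $\varepsilon>0$.

We show by induction that $M_j(D_\varepsilon)\to\bar M_j$ in the Grassmannian as $\varepsilon\to0$. This is trivial for $j=0$. If it holds for $j$, then $M_j(D_\varepsilon)$ has a basis $x_1,\dots,x_{d_j}$, bounded as $\varepsilon\to0$, with $\ell_i(x_k)=\delta_{ik}$ for $i,k\le d_j$. Hence $\varepsilon^{-k}D_\varepsilon x_k\to e_k$, and so $D_\varepsilon M_j(D_\varepsilon)\to E_{d_j}$.

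General position with $\operatorname{Im}H_{j+1}$ is an open condition, so it holds for small $\varepsilon$. The preimage under $H_{j+1}$ is continuous on this open set, being the kernel of a matrix of constant rank. This completes the induction, and $D_\varepsilon$ works for small $\varepsilon$. ∎

**Theorem 1.** Let $p>m$, and let $(A,B,C)$ be any triple satisfying Assumption 1. For all $D$ outside a countable union of proper algebraic sets, $\mathcal R$ is injective on $\mathcal K^m$. □

*Proof.* Choose $D$ such that $G_\Sigma$ is injective and the conclusion of Lemma 2 holds for every sequence of $m+1$ matrices taken from $\{G_s:s\ge1\}$.

Suppose that $\mathcal R(W)=\mathcal R(W')$ and that $M_0=\mathbb R^m$ is not resolved. Repeated use of Lemma 1 with $t=0$ gives indices $s_j\ge1$ and unresolved subspaces $M_j=G_{s_j}^{-1}(DM_{j-1})$ with
$$DM_{j-1}\cap\operatorname{Im}G_{s_j}\ne\{0\},\qquad j=1,\dots,m+1.$$
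General position forces $DM_{j-1}+\operatorname{Im}G_{s_j}=\mathbb R^p$. Thus $G_{s_j}$ induces an isomorphism $\mathbb R^m/M_j\to\mathbb R^p/DM_{j-1}$, and
$$\dim M_j=\dim M_{j-1}-(p-m).$$
This gives $\dim M_{m+1}<0$, a contradiction. Hence $W\sim W'$, and so $W=W'$. ∎

### B. Square systems and systems without feedthrough

For $p=m$ the dimension no longer drops, and for $D=0$ the matrix $G_0$ cannot be used. In both cases we isolate a late term of the impulse response instead. We rely on the unit equation theorem [13]: for nonzero $a_i\in\mathbb C$, the equation $\sum_ia_ix_i=1$ has finitely many solutions without vanishing subsums in a finitely generated subgroup of $\mathbb C^*$.

**Lemma 3.** Let $a_1,\dots,a_r$ be complex vectors, not all zero. Suppose $\sum_ix_ia_i=0$ along an infinite sequence of tuples $x$ with entries in a finitely generated subgroup of $\mathbb C^*$. Then $x_i/x_{i'}$ is constant along an infinite subsequence, for some $i\ne i'$. □

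*Proof.* Select a coordinate in which some $a_i$ is nonzero, and discard the zero terms. Pass to a subsequence on which the same minimal subsum vanishes. Divide by one of its terms and apply the theorem. ∎

**Lemma 4.** Suppose Assumptions 2 and 3 hold. Let $u\in\mathbb R^m\setminus\{0\}$, and let $M\subseteq\mathbb R^m$ be a subspace of dimension $k$, with $1\le k<p$. Then, for all sufficiently large $t$, we have $G_tu\notin G_sM$ for every $s\ne t$. □

*Proof.* Assumption 3 implies $n\ge2m$. Hence $b_i^\top u\ne0$ for at least $n-m+1\ge k+1$ indices, and any $k+1$ of the $c_i$ are independent. Suppose $G_tu\in G_sM$ along a sequence with $t\to\infty$ and $s\ne t$.

Assume first that $s$ is constant on a subsequence. Then $\sum_i\lambda_i^{t-1}(b_i^\top u)c_i$ vanishes modulo a fixed space of dimension at most $k$, while some $(b_i^\top u)c_i$ does not. By Lemma 3, some $(\lambda_i/\lambda_{i'})^t$ takes the same value infinitely often. This contradicts Assumption 2, so $s\to\infty$.

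Let $v_1,\dots,v_k$ be a basis of $M$. For an index set $J$, write $\lambda_J:=\prod_{j\in J}\lambda_j$ and $c_J:=\bigwedge_{j\in J}c_j$. For $|J|=k$, put $\beta_J:=\det(b_j^\top v_l)_{j\in J,\,l\le k}$. Then
$$0=G_tu\wedge G_sv_1\wedge\dots\wedge G_sv_k=\sum_{|J|=k}\ \sum_{i\notin J}\lambda_i^{t-1}\lambda_J^{s-1}(b_i^\top u)\beta_J\;c_i\wedge c_J .$$
Some $\beta_J$ is nonzero because $B$ is injective. For this $J$, some $i\notin J$ has $b_i^\top u\ne0$. By Lemma 3 and Assumption 2, there are pairs $(i,J)\ne(i',J')$ such that
$$t(\mathbf 1_{\{i\}}-\mathbf 1_{\{i'\}})+s(\mathbf 1_J-\mathbf 1_{J'})$$
is constant on a subsequence, where $\mathbf 1_J$ is the indicator vector of $J$. If $i=i'$, then $s$ is constant, which was excluded. Otherwise the $i$-th coordinate equals $t$ or $t-s$. Hence $t-s$ is a constant $d\ne0$.

By Assumption 3 and the invertibility of $A$, the matrix $Q:=[A^dBu\ \ Bv_1\ \cdots\ Bv_k]$ has rank $k+1$. Its maximal minors $q_I$ in modal coordinates are therefore not all zero. The columns of $CA^{s-1}Q$ are dependent, so
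$$\sum_{|I|=k+1}\lambda_I^{s-1}q_Ic_I=0$$
for infinitely many $s$. Lemma 3 again contradicts Assumption 2. ∎

**Theorem 2.** Suppose Assumptions 2 and 3 hold and $G_\Sigma$ is injective.

1. If $p=m$ and $D$ is invertible, then every polytope is determined.
2. If $p>m$ and $D=0$, then $\mathcal R$ is injective on $\mathcal K^m$.

For $n\ge2m$, these hypotheses hold for a.e. $(A,B,C,D)$ in the first case, and for a.e. $(A,B,C)$ in the second. □

*Proof.* Let $\mathcal R(W)=\mathcal R(W')$. It suffices to show $W\sim W'$.

*Part 1.* For $m=1$, the two intervals have equal lengths by (1). Let $m\ge2$, and let $U$ be the finite set of edge vectors of the polytope $W$.

The distributional Hessian of a support function $h_K$ is a positive semidefinite matrix measure. Let $\mu_K:=\Delta h_K$ be its trace. This measure is additive over the sums in (1). For invertible $G$, semidefiniteness gives
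$$\mu_{GK}(E)=0\iff\mu_K(G^\top E)=0 .$$
For a polytope, $\mu_K$ is carried by the hyperplanes orthogonal to its edges, and is absolutely continuous with respect to $(m-1)$-dimensional Hausdorff measure. Consequently
$$\mu:=\sum_s\mu_{G_sW}=\sum_s\mu_{G_sW'}$$
is carried by the hyperplanes $(G_su)^\perp$, $u\in U$, and gives no mass to subspaces of codimension two.

Since $\mu_{G_tW'}\le\mu$ for every $t$, the measure $\mu_{W'}$ is carried by countably many hyperplanes. Let $v^\perp$ be one of positive mass. Then $\mu((G_tv)^\perp)>0$ for every $t$, so $G_tv$ is parallel to some $G_su$ with $u\in U$. Apply Lemma 4 to $v$ and the finitely many lines $\mathbb Ru$. For large $t$ it forces $s=t$, so $v$ is parallel to $u$. Thus $\mu_{W'}$, like $\mu_W$, is carried by $\bigcup_{u\in U}u^\perp$.

By Lemma 4, we can fix $t$ such that $G_tu'$ is not parallel to $G_su$ for any $u,u'\in U$ and $s\ne t$. Restricting $\mu$ to $\bigcup_{u\in U}(G_tu)^\perp$ gives $\mu_{G_tW}=\mu_{G_tW'}$. The function $h_{G_tW}-h_{G_tW'}$ is then harmonic on $\mathbb R^m$ and positively homogeneous of degree one, hence linear. Therefore $W\sim W'$.

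*Part 2.* We show by induction on the dimension that every subspace $M$ is resolved. Take $u\in M\setminus\{0\}$. Lemma 4, applied to $u$ and $\mathbb R^m$, gives $t\ge1$ with $G_tu\notin\operatorname{Im}G_s$ for all $s\ne t$. For each such $s\ge1$, the subspace $G_s^{-1}(G_tM)$ has smaller dimension than $M$ and is resolved. Also $\operatorname{Im}G_0=\{0\}$. Lemma 1 now applies.

The last assertion follows from Proposition 1, since injectivity of $G_\Sigma$, and of $D$ in the first case, also holds almost everywhere. ∎

**Remark 1.** In Part 1, the sets that are not determined form a meager subset of $\mathcal K^m$. Indeed, those $W$ that share their output set with some $W'$ satisfying $\|W'\|\le j$ and $d_{\rm H}(W,W')\ge1/j$ form a closed set containing no polytope. □

### C. Fewer outputs than disturbances

If $p<m$, equation (3) involves $h$ only on the proper subspaces $\operatorname{Im}G_t^\top$. Their union can nevertheless be dense, so we cannot in general choose $h$ to vanish on all of them. Instead, we make the term $t=0$ cancel the others.

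**Lemma 5.** Let $p<m$, and suppose Assumption 2 holds. There exist a proper subspace $S\subset\mathbb R^m$, a unit vector $y_*\in\mathbb R^p$, and constants $c_0$ and $\kappa<1$ such that, for all $t\ge1$ and $|y|=1$,
$$\operatorname{dist}(G_t^\top y,S)\,\operatorname{dist}(y,\mathbb Ry_*)\le c_0\kappa^t\,|G_t^\top y|.\qquad\square$$

*Proof.* If $p=1$, the left side is zero. If $n\le p$, take $S=\operatorname{Im}B^\top$. Otherwise, order the eigenvalues by decreasing modulus. By Assumption 2, only conjugate eigenvalues have equal moduli. Hence $\kappa:=|\lambda_{k+1}/\lambda_k|<1$ for some $k\in\{p-1,p\}$.

Let $S$ consist of the real vectors in $\operatorname{span}(b_1,\dots,b_k)$. The common real kernel of $c_1^\top,\dots,c_k^\top$ has dimension at most one, so it lies in a line $\mathbb Ry_*$.

Split $x:=G_t^\top y=x_1+x_2$ into the first $k$ modes and the rest, and put $d:=\operatorname{dist}(y,\mathbb Ry_*)$. Then $x_1\in S$, the norm $|x_1|$ is at least a positive constant times $|\lambda_k|^td$, and $|x_2|=O(|\lambda_{k+1}|^t)$. Thus $d|x_2|\le c\kappa^t|x_1|$ for a constant $c$. Since $|x_1|\le2\max(|x|,|x_2|)$, we obtain
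$$d\min(|x|,|x_2|)\le2c\kappa^t|x| .$$
Finally, $\operatorname{dist}(x,S)\le\min(|x|,|x_2|)$. ∎

**Theorem 3.** Let $p<m$, and suppose Assumption 2 holds. Then $\mathcal R$ is not injective for a.e. $D$. In particular, it is not injective for a.e. system with $p<m$. □

*Proof.* Take $S$ and $y_*$ from Lemma 5, and put $x_*:=D^\top y_*$. Within a fixed ball, the $t^{-2}$-neighborhood of $\operatorname{Im}G_t^\top$ has volume $O(t^{-2})$. By the Borel–Cantelli lemma, the following therefore hold for a.e. $D$: the rank of $D$ is $p$, the unit vector $a:=x_*/|x_*|$ is not in $S$, and, for some $c>0$,
$$\operatorname{dist}(a,\operatorname{Im}G_t^\top)\ge ct^{-2}\qquad\forall t\ge1 .$$

For $0<\delta<1$, define
$$\psi(x):=\max\{0,\ \delta|a^\top x|-\operatorname{dist}(x,\mathbb Ra)\},\qquad N:=(c/\delta)^{1/2}.$$
By (2), $\|\psi\|_{\rm dc}\le4$. If $\psi(x)>0$, then $\operatorname{dist}(a,\mathbb Rx)<\delta$. Hence $\psi\circ G_t^\top=0$ for $1\le t\le N$. We claim that, for small $\delta$,

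$$\sum_{t\ge1}\psi(G_t^\top y)\le\psi(D^\top y)\qquad\forall y.\tag{5}$$

By homogeneity, let $|y|=1$. There is nothing to prove unless $\psi(G_t^\top y)>0$ for some $t>N$. Since $a\notin S$, the ratio $\operatorname{dist}(G_t^\top y,S)/|G_t^\top y|$ is then bounded away from zero, uniformly for small $\delta$. Lemma 5 gives $\operatorname{dist}(y,\mathbb Ry_*)=O(\kappa^N)=o(\delta)$. So the right side of (5) is at least $\delta|x_*|-o(\delta)$, while the left side is at most $\delta\tau_N=o(\delta)$. These estimates are uniform in $y$, which proves (5).

Choose $P$ with $PD^\top=I$, and a unit vector $\nu\in\ker D$. Fix $\delta$ such that (5) holds and $32\|P\|\tau_N\le1$. On the set
$$\mathcal H:=\{h\in\mathcal D^m:\ |h|\le\psi,\ \|h\|_{\rm dc}\le32\},$$
define
$$f_h(x):=|\nu^\top x|-\sum_{t\ge1}h(G_t^\top Px),\qquad \Phi(h):=\max\{-\psi,\min\{f_h,\psi\}\}.$$
Only terms with $t>N$ contribute to the sum. By (2), $\|f_h\|_{\rm dc}\le2$ and
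$$\|\Phi(h)\|_{\rm dc}\le4\|f_h\|_{\rm dc}+6\|\psi\|_{\rm dc}\le32 .$$
Thus $\Phi$ maps $\mathcal H$ into itself. In the uniform norm on the sphere, $\mathcal H$ is compact and $\Phi$ has Lipschitz constant at most $\|P\|\tau_N<1$. So $\Phi$ has a fixed point $h$, and $h\ne0$ because $\Phi(0)\ne0$.

At $x=D^\top y$ we have $f_h(x)=-\sum_{t\ge1}h(G_t^\top y)$. By (5), this value lies in $[-\psi(x),\psi(x)]$. Hence $h(x)=f_h(x)$, which is (3). ∎

## V. Undecidability of Uniqueness

The preceding theorems exclude null sets of systems. We now show that the exceptions cannot be described effectively.

Recall that $\Pi_2^0$ is the class of properties of the form $\forall j\,\exists N\,Q$ with $Q$ decidable. If a property is $\Pi_2^0$-complete, neither it nor its negation is semidecidable. The standard example is whether Turing machine number $e$ halts on infinitely many inputs [14].

The first step is to show that (3) can express any finite family of linear functional equations, with arbitrary signs.

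**Lemma 6.** Consider finitely many equations
$$\sum_la_{jl}\,f(L_{jl}z)=0\qquad\forall z\in\mathbb R^{p_j},$$
each with finitely many terms, rational scalars $a_{jl}$ and rational $d\times p_j$ matrices $L_{jl}$. One can construct a rational system with nilpotent $A$, $m=2d$ and $p=2d+\sum_jp_j$, such that $\mathcal R$ is injective if and only if the only common solution $f\in\mathcal D^d$ is zero. Its order depends only on $d$ and the number of terms. □

*Proof.* The solutions $h\in\mathcal D^{2d}$ of
$$h(x,x')+h(0,x)+h(x',0)=0\tag{6}$$
are exactly the functions $h(x,x')=f(x)-f(x')$ with $f\in\mathcal D^d$. To see this, put $f:=h(\cdot,0)$ and set $x'=0$, which gives $h(0,x)=-f(x)$.

Under (6), a term $af(Lz)$ equals $h(aLz,0)$ if $a\ge0$, and $h(0,|a|Lz)$ if $a<0$. All equations, including (6), thus take the form $\sum_lh(N_{jl}z_j)=0$.

Stack the variables $z_j$ into $y$, and list the maps $y\mapsto N_{jl}z_j$ as $G_0^\top,\dots,G_T^\top$. Since $h(0)=0$, equation (3) holds if and only if each equation holds separately. A shift register realizes this finite impulse response. ∎

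**Theorem 4.** For stable systems with rational matrices, injectivity of $\mathcal R$ on $\mathcal K^m$ is $\Pi_2^0$-complete. This remains true for nilpotent $A$ and one fixed triple $(n,m,p)$ with $p>m$. □

*Proof.* *Membership.* Compute a rational $\Gamma\ge\sum_t\|G_t\|$. Let $\mathcal P_N$ be the finite family of convex hulls of nonempty subsets of the grid of mesh $1/(mN)$ in $[-1,1]^m$. Every compact convex subset of this cube is within $1/N$ of a member of $\mathcal P_N$.

We claim that $\mathcal R$ is injective if and only if, for every $j\ge1$, there is $N\ge4j$ such that all $P,P'\in\mathcal P_N$ satisfy
$$d_{\rm H}(P,P')<1/(2j)\quad\text{or}\quad d_{\rm H}(\mathcal R(P),\mathcal R(P'))>2\Gamma/N .$$
Necessity follows from compactness. For sufficiency, scale two distinct sets with equal outputs into the cube, and take $1/j$ below their distance. Their grid approximations violate both inequalities. The distances involved are computable reals, so the displayed condition is semidecidable. This proves membership.

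*Hardness.* We use Matiyasevich's single-fold theorem [15]. For every recursively enumerable $E\subseteq\mathbb N^2$, it gives an integer polynomial in $e,a,x_1,\dots,x_l,2^{x_1},\dots,2^{x_l}$ that has exactly one zero $x\in\mathbb N^l$ if $(e,a)\in E$, and none otherwise. Here $0\in\mathbb N$.

Apply it to the relation "machine $e$ halts on input $a$". Write $k=(a,x)\in\mathbb N^r$, and denote the resulting integer-valued function by $q_e(k)$. Whether $Z_e:=\{k:q_e(k)=0\}$ is infinite is then $\Pi_2^0$-complete. We construct equations that have a nonzero solution exactly when $Z_e$ is finite.

Let $d_0$ be the degree of the polynomial, and put $n_k:=2^{(d_0+1)(k_1+\dots+k_r)}$. Let $V$ be the space of functions on $\mathbb N^r$ with basis
$$k\mapsto n_k^{-j}\prod_{i=1}^rk_i^{\mu_i}2^{\nu_ik_i},\qquad \mu,\nu\in\{0,\dots,d_0\}^r,\quad j\in\{1,2\}.$$
These functions are summable. The shifts $(S_i\xi)(k):=\xi(k_1,\dots,k_i+1,\dots,k_r)$ act on $V$ by rational matrices. Put $S_I:=\prod_{i\in I}S_i$.

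For $z\in\mathbb R^2$, let $\omega_z(k):=n_k^{-2}(z_1+n_kz_2)$. For each integer $j$, the map $z\mapsto(q_e+j)\omega_z$ is a rational linear map into $V$.

The unknown $f$ is defined on $V\times\mathbb R^2\times\mathbb R$. The first equation is
$$f(\xi,z,s)=f(\xi,0,0)+f(0,z,0)+f(0,0,-s).$$
It says that $f(\xi,z,s)=\varphi(\xi)+g(z)+\alpha|s|$, where $\varphi$ and $g$ are differences of support functions and $\alpha\in\mathbb R$. With the abbreviation
$$\chi(z):=\tfrac12\varphi((q_e+1)\omega_z)+\tfrac12\varphi((q_e-1)\omega_z)-\varphi(q_e\omega_z),$$
the remaining equations are

$$\sum_{I\subseteq\{1,\dots,r\}}(-1)^{|I|}\varphi(S_I\xi)=\alpha|\xi(0)|,\tag{7}$$

$$g(0,z_2)=0,\qquad g(z_1,z_2)-g(z_1+z_2,z_2)=\chi(z_1,0)-\chi(z_1,z_2).\tag{8}$$

Written in terms of $f$, all of them have the form required by Lemma 6. Their sizes do not depend on $e$.

Sum (7) over the shifts of $\xi$ by $k\in\{0,\dots,N-1\}^r$. The left side telescopes to $\sum_I(-1)^{|I|}\varphi(S_I^N\xi)$, which tends to $\varphi(\xi)$. Hence
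$$\varphi(\xi)=\alpha\sum_k|\xi(k)| .$$
Conversely, this multiple of a norm solves (7) by inclusion–exclusion. For an integer $q$, the number $\frac12|q+1|+\frac12|q-1|-|q|$ is one if $q=0$, and zero otherwise. Therefore
$$\chi(z)=\alpha\sum_{k\in Z_e}n_k^{-2}|z_1+n_kz_2| .$$

If $Z_e$ is finite, a nonzero solution is given by $\alpha=1$ and
$$g(z)=\sum_{k\in Z_e}n_k^{-2}\sum_{j=0}^{n_k-1}\big(|z_1+jz_2|-j|z_2|\big).$$

Now let $Z_e$ be infinite, and consider any solution. Sum (8) over $z=(-j,1)$ for $j=1,\dots,J$, using $j-|n_k-j|=n_k-2\max(n_k-j,0)$. This gives $g(-J,1)=\alpha(J\sigma-\theta_J)$, where
$$\sigma:=\sum_{k\in Z_e}n_k^{-1}<\infty,\qquad \theta_J:=2\sum_{k\in Z_e}n_k^{-2}\sum_{j=1}^J\max(n_k-j,0).$$
Dominated convergence gives $\theta_J/J\to0$. Monotone convergence gives $\theta_J\to\sum_{k\in Z_e}(1-1/n_k)=\infty$.

Since $g$ is Lipschitz and homogeneous, $g(-J,1)=Jg(-1,0)+O(1)$. Dividing by $J$ shows that $g(-1,0)=\alpha\sigma$. Hence $\alpha\theta_J$ is bounded, which forces $\alpha=0$ and $\varphi=0$.

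By (8), the functions $g(\cdot,\pm1)$ are now periodic. They are differences of convex Lipschitz functions, so their right derivatives have limits at infinity. They are therefore constant, and they vanish at $0$. Homogeneity and continuity give $g=0$, so $f=0$.

By Lemma 6, $\mathcal R$ is injective exactly when $Z_e$ is infinite. ∎

## VI. Global Optimization

Although uniqueness is undecidable, a best disturbance set can be computed to any accuracy in cost. Let $\mathcal Y=\operatorname{conv}\{y_1,\dots,y_v\}$ be the target. Let $\mathcal B:=[-1,1]^p$, and let $d_\infty$ be the Hausdorff distance of the $\infty$-norm. Without any parametrization, the problem of [4] reads

$$\delta^*:=\inf\{d_\infty(\mathcal R(W),\mathcal Y):\ 0\in W\in\mathcal K^m\}.\tag{9}$$

The *inner* version adds the constraint $\mathcal R(W)\subseteq\mathcal Y$, and the *outer* version adds $\mathcal Y\subseteq\mathcal R(W)$. Put $\mathcal R_N(W):=\bigoplus_{t=0}^NG_tW$.

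Let $g_1,\dots,g_J$ be the facet normals of $\mathcal Y\oplus\mathcal B$. They describe $\mathcal Y\oplus\beta\mathcal B$ for every $\beta\ge0$. For the inner version, the normals of any inequality description of $\mathcal Y$ suffice.

Let $(\alpha,\beta)$ stand for $(\delta,\delta)$ in (9), for $(\delta,0)$ in the inner version, and for $(0,\delta)$ in the outer version. Consider the LP

$$\begin{aligned}\delta_N:=\min_{\delta\ge0,\ \eta\ge0,\ w}\ &\delta\\ \text{s.t. }\ &\Big\|y_i-\sum_{t=0}^NG_tw_{it}\Big\|_\infty\le\alpha&&\forall i,\\ &g_j^\top G_tw_{is}\le\eta_{jt}&&\forall i,j,\quad0\le s,t\le N,\\ &\sum_{t=0}^N\eta_{jt}\le h_{\mathcal Y}(g_j)+\beta\|g_j\|_1&&\forall j.\end{aligned}\tag{10}$$

For an optimal solution, let $W_N$ be the convex hull of $0$ and all the $w_{it}$.

Vertexwise coverage conditions and convex-hull descriptions of $W$ both appear in [5]. The additional step here is to use the inputs that reach the vertices as the generators of $W$. No constraint $w_{it}\in W$ is then needed, and the problem becomes linear.

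**Theorem 5.**

1. In each version, (10) is feasible exactly when the problem with $\mathcal R_N$ in place of $\mathcal R$ is feasible. In that case, $\delta_N$ is its global minimum and $W_N$ is a minimizer.
2. Assume $0\in\operatorname{int}\mathcal Y$ for the inner version, and $\operatorname{rank}[G_0\ \cdots\ G_n]=p$ for the outer version. Then $|\delta_N-\delta^*|=O(\tau_N)$ for $N\ge n$. The set $W_N$, scaled by a factor $1-O(\tau_N)$ in the inner version, is feasible for the infinite-horizon problem and has cost at most $\delta^*+O(\tau_N)$.

The implied constants depend only on the system and on $\mathcal Y$. □

*Proof.* *Part 1.* A set $W\ni0$ is feasible with cost at most $\delta$ exactly when
$$\mathcal Y\subseteq\mathcal R_N(W)\oplus\alpha\mathcal B,\qquad\mathcal R_N(W)\subseteq\mathcal Y\oplus\beta\mathcal B .$$
Given such a set, the first inclusion provides points $w_{it}\in W$ satisfying the first constraint of (10). The choice $\eta_{jt}=h_W(G_t^\top g_j)$ satisfies the other two.

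Conversely, take a feasible point of (10), and let $W$ be the convex hull of $0$ and the $w_{it}$. The first inclusion holds at the vertices of $\mathcal Y$, and hence by convexity. The second follows from $h_W(G_t^\top g_j)\le\eta_{jt}$ and (1).

*Part 2.* One fixed set is feasible at all horizons $N\ge n$, including the infinite one. It is a large ball in the outer version, and $\{0\}$ otherwise. We may therefore restrict attention to sets with $\mathcal R_N(W)\subseteq R\mathcal B$, where $R$ is independent of $N$.

By the Cayley–Hamilton theorem, every $G_t$ vanishes on $\bigcap_{s\le n}\ker G_s$. Hence there is $c$ such that
$$\|G_tw\|_\infty\le c\,\|G_t\|\max_{s\le n}\|G_sw\|_\infty\qquad\forall t,w .$$
Since $0\in W$, we have $G_sW\subseteq R\mathcal B$ for $s\le n$. With $\varepsilon:=cR\tau_N$, this yields
$$\mathcal R_N(W)\subseteq\mathcal R(W)\subseteq\mathcal R_N(W)\oplus\varepsilon\mathcal B .$$
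The finite- and infinite-horizon costs thus differ by at most $\varepsilon$, which settles (9).

In the inner version, every set feasible at infinite horizon is feasible at horizon $N$, so $\delta_N\le\delta^*+\varepsilon$. Take $r>0$ with $r\mathcal B\subseteq\mathcal Y$. Then $\mathcal R(W_N)\subseteq(1+\varepsilon/r)\mathcal Y$. Hence $W_N/(1+\varepsilon/r)$ is feasible, with cost at most $\delta_N+O(\varepsilon)$.

In the outer version, $W_N$ is feasible with cost at most $\delta_N+\varepsilon$. Fix a ball $U$ centered at $0$ with $\mathcal B\subseteq\mathcal R_n(U)$. If $W$ is feasible at infinite horizon, then $W\oplus\varepsilon U$ is feasible at horizon $N$, at an extra cost $O(\varepsilon)$. Thus $\delta_N\le\delta^*+O(\varepsilon)$. ∎

**Remark 2.** The LP has $(N+1)(mv+J)+1$ variables and $O(vJN^2)$ constraints. For fixed data, accuracy $\varepsilon$ requires $N=O(\log(1/\varepsilon))$. For nilpotent $A$, the choice $N=n$ is exact. The numbers $v$ and $J$ can be exponential in $p$. □

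**Remark 3.** Suppose $W$ is determined, $0\in W_k\in\mathcal K^m$, and $\mathcal R(W_k)\to\mathcal R(W)$. The $G_t$ then have no common kernel, so the inclusions $G_tW_k\subseteq\mathcal R(W_k)$ bound the sets $W_k$. Every limit point has output set $\mathcal R(W)$, and hence $W_k\to W$. Under uniqueness, matching the outputs with increasing accuracy therefore recovers the disturbance set itself. □

## VII. Examples

### A. Uniqueness without reading the state

Take $n=m=2$, $p=3$, $A=0$, $B=I$, and
$$C=\begin{bmatrix}0&0\\1&0\\0&1\end{bmatrix},\qquad D=\begin{bmatrix}1&0\\0&1\\0&0\end{bmatrix}.$$
The subspace $M:=C^{-1}(\operatorname{Im}D)$ is the first coordinate axis, and $DM\cap\operatorname{Im}C=\{0\}$. Lemma 1 resolves first $M$ and then $\mathbb R^2$. Since $C+D$ is injective, so is $\mathcal R$.

Here $p<n+m$, so the equation $Cx+Dw=y$ has infinitely many solutions. Contrary to the inference in [4, Remark 1], this does not make the disturbance set nonunique.

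### B. An exceptional square system

Take $n=m=p=2$, $A=0$ and $B=D=I$, and let $C$ exchange the two coordinates. Then
$$\mathcal R([-a,a]\times[-b,b])=(a+b)[-1,1]^2 .$$
Every box with $a+b=1$ matches the target $[-1,1]^2$ exactly. The output set does not reveal how the disturbance is divided between the two channels.

## VIII. Conclusions

For stable linear systems, the reachable output set generically determines a compact convex disturbance set when outputs outnumber disturbances, and generically fails to do so in the opposite case. Generic square systems with $n\ge2m$ determine every polytope. No effective criterion covers all systems. Nevertheless, for a target polytope and disturbance sets containing the origin, the optimal Hausdorff match can be approached to any accuracy by one LP. The main remaining question is whether almost every square system determines every compact convex set.
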